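# A Short Proof of the Asymptotic Bound for the Finite-Sample Risk of the Nearest Neighbor Classifier on a Half-Line

Claude

*Autonomous unpublished manuscript*

**Abstract:** For two classes on a half-line, Rizk bounded the finite-sample risk of the nearest neighbor classifier by integrating an asymptotic expansion of the conditional risk. We give a short, self-contained proof. The conditional risk is exactly the Laplace transform of a bounded function, so one Taylor inequality gives the whole expansion and its remainder. We assume only that, on an open set of full measure in the half-line, the mixture density is positive and the class densities have $N\ge3$ continuous derivatives. The remainder is $O(m^{-N})$, locally uniformly on that set. The printed statement needs two corrections: a misprinted factor must be removed, and the integration must start at the left end of the support of the mixture. Examples show that both are necessary, and that the remainder need not be uniform on the whole half-line.

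**Keywords:** Nearest neighbor classification, finite-sample risk, unbounded support, Laplace transform, Taylor's formula, Pareto distribution, exponential distribution.

## 1 Introduction

The nearest neighbor rule goes back to Fix and Hodges [1]. Cover and Hart [2] showed that its limiting risk $R_\infty$ lies between the Bayes error $R^*$ and $2R^*(1-R^*)$. Under regularity conditions, Cover [3] obtained $R_m=R_\infty+O(m^{-2})$ for the risk with $m$ training points on the line, Fukunaga and Hummels [4] approximated the leading correction in dimension $d$, and Psaltis et al. [5] and Snapp and Venkatesh [6] found complete expansions in powers of $m^{-1/d}$. Demirkaya et al. [7] derived the leading term of the related pointwise regression bias under smoothness and tail conditions.

For unbounded supports, Rizk's thesis [8], supervised by Irle, treats the conditional risk by partial integration and by Laplace's method. The closest work to ours is Rizk [9], whose main result, Theorem 3.1.2, bounds the risk on a half-line for densities with power series expansions. Its proof cuts the range of distances into three parts, reverts a power series by Lagrange's formula, and estimates incomplete gamma functions.

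We prove that theorem, with the corrections stated in Section 2, without these steps. The tools are classical. The probability of the nearest neighbor ball serves as a variable in [4] and in Percus and Martin [10]. Its logarithmic form is the usual substitution of Laplace's method, which [9] makes on a short interval. Integrating a Taylor inequality against an exponential is the textbook proof of Watson's lemma; see Olver [11]. The simplification comes from making the substitution on the whole range and observing that the resulting function is a conditional probability, up to harmless factors. It is therefore bounded, and nothing else has to be known about it away from the origin. No result of the cited works is used in our proofs.

## 2 The finite sample risk

Let $(X,\theta),(X_1,\theta_1),\dots,(X_{m+1},\theta_{m+1})$ be i.i.d., with $m\ge1$. The classes $1,2$ have prior probabilities $p_1,p_2>0$ and densities $f_1,f_2$ that vanish outside $S=(\beta,\infty)$. Let $f=p_1f_1+p_2f_2$, with distribution function $F$. Let $X'$ be the training point nearest to $X$, and $\theta'$ its class. The risk is $R_{m+1}=\Pr(\theta\ne\theta')$, and the conditional risk is $R_{m+1}(x)=\Pr(\theta\ne\theta'\mid X=x)$.

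Throughout, $N\ge3$ is an integer and we assume:

**(A)** There is an open set $G\subset S$, with $S\setminus G$ of measure zero, on which $f>0$ and $f_1,f_2$ are of class $C^N$.

Densities that are analytic on $S$ satisfy (A) for every $N$, since the zeros of $f$ are then isolated. So do Pareto densities with different scales. The convergence condition (ii) of [9] is not needed.

For $x\in G$ and $\rho\ge0$, put
$$Q=f_2(x-\rho)+f_2(x+\rho),\qquad \bar Q=f_1(x-\rho)+f_1(x+\rho),\qquad h=p_1\bar Q+p_2Q,$$
$$P(x,\rho)=-\log\Pr(|X-x|>\rho).$$
By (A), $P(x,\cdot)$ is a locally absolutely continuous increasing bijection of $[0,\infty)$ onto itself, with derivative $P'=he^{P}$ almost everywhere.

An error occurs when one of the $m+1$ training points has the class opposite to $\theta$ and the other $m$ points are farther from $X$. Ties have probability zero, so
$$r(x):=f(x)R_{m+1}(x)=(m+1)p_1p_2\int_0^\infty\big(f_1(x)Q+f_2(x)\bar Q\big)e^{-mP}\,d\rho,\qquad R_{m+1}=\int_S r\,dx. \tag{1}$$
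Since $R_{m+1}(x)\le1$, and $Q$ and $\bar Q$ each integrate to $1$,
$$0\le r\le\min\{f,\ (m+1)p_1p_2(f_1+f_2)\}. \tag{2}$$

As in [9], let $a_s$ and $a_s'$ be the Taylor coefficients at $0$ of $Q/P'$ and $\bar Q/P'$, regarded as functions of $v=P(x,\rho)$. Their existence is checked below. Put
$$L_s=s!\,(f_1a_s+f_2a_s'),\qquad w_0=\frac{2f_1f_2}{f},\qquad D=\frac{f_1f_2''f-2f_1f_2f''+f_1''f_2f}{4f^4},$$
$$E_m=w_0+\frac{D}{m^2}+\frac{w_0+D}{m^3}+(m+1)\sum_{s=3}^{N-1}\frac{L_s}{m^{s+1}}.$$
The bound to be proved is, for any cut-off $k=k(m)\ge\beta$,
$$\begin{aligned}R_{m+1}\le{}& p_1p_2\int_\beta^k\big[E_m(x)+O(m^{-N})\big]dx+\int_\beta^k f(x)e^{-(m+1)F(2x-\beta)}dx\\&+(m+1)p_1p_2\int_k^\infty\big(f_1(x)+f_2(x)\big)dx.\end{aligned} \tag{3}$$
The factor $e^{-mP(x,0)}$ written in [9] equals $1$. As in the derivation there, the $O$-term refers to fixed $x$; Example 4.2 shows that its constant cannot in general be independent of $x$. Formula (3) corrects the printed statement in two places.

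(a) The printed $L_s$ has an extra factor $p_1p_2/f$. This is a misprint: the factor is absent from formula (38) of [9], from which the theorem is read off. See also Example 4.1(ii).

(b) In [9], the integral over $S\times S$ is taken over $(\beta_1,\infty)\times(\beta_2,\infty)$. For $\beta_1=\beta_2=\beta$ this gives (3). For $\beta_1>\beta$ it leaves out the errors with $X\le\beta_1$, and the resulting bound on $R_{m+1}$ can fail; see Example 4.1(iii). That double integral is always at most $\Pr(\theta\ne\theta',X>\beta_1)$, which our theorem also covers.

## 3 Methods

### 3.1 Support $S=(\beta,\infty)$, $\beta>0$

**Lemma 3.1.1** Assume (A). For $x\in G$ and all $m\ge1$,
$$r(x)=p_1p_2\Big[(m+1)\sum_{s=0}^{N-1}\frac{L_s}{m^{s+1}}+\varepsilon_m(x)\Big],\qquad|\varepsilon_m(x)|\le\frac{C(x)}{m^N}, \tag{4}$$
where $C(x)<\infty$ does not depend on $m$.

**Proof:** Let $\rho(v)$ be the inverse of $P(x,\cdot)$, and put
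$$w(\rho)=\frac{f_1(x)Q+f_2(x)\bar Q}{h},\qquad A(v)=e^{-v}w(\rho(v)),$$
with $w=0$ where $h=0$. Since $P'=he^P$, the substitution $v=P(x,\rho)$ turns (1) into
$$r(x)=(m+1)p_1p_2\int_0^\infty A(v)e^{-mv}\,dv. \tag{5}$$

The function $A$ is bounded: $p_2Q\le h$ and $p_1\bar Q\le h$ give $0\le p_1p_2w\le f(x)$. It is also $C^N$ near $0$, because $Q$, $\bar Q$ and $P'$ are $C^N$ there and $P'(x,0)=2f(x)>0$. For the same reason $a_s$ and $a_s'$ exist for $s\le N$, and $A=(f_1(x)Q+f_2(x)\bar Q)/P'$ gives $A^{(s)}(0)=L_s$.

Let $T(v)=\sum_{s<N}L_sv^s/s!$. The ratio $|A(v)-T(v)|/v^N$ is bounded near $0$ by Taylor's formula. It is bounded away from $0$ because $A$ is bounded and $\deg T<N$. Hence, for some $B=B(x)$,
$$|A(v)-T(v)|\le Bv^N\qquad\text{for all }v\ge0. \tag{6}$$
Insert this in (5) and use $\int_0^\infty v^se^{-mv}dv=s!/m^{s+1}$. We get (4), with
$$|\varepsilon_m|\le\frac{(m+1)N!\,B}{m^{N+1}}\le\frac{2N!\,B}{m^N}.\qquad\blacksquare$$

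**Theorem 3.1.2** Assume (A). For all $m\ge1$ and $\beta\le b\le k\le\infty$,
$$\Pr(\theta\ne\theta',\,X>b)=p_1p_2\int_b^k\big[E_m(x)+\varepsilon_m(x)\big]dx+J, \tag{7}$$
where $|\varepsilon_m(x)|\le C(x)m^{-N}$ on $G$, the function $C$ does not depend on $m$, $b$ or $k$, and
$$0\le J\le\min\Big\{1-F(k),\ (m+1)p_1p_2\int_k^\infty(f_1+f_2)\,dx\Big\}.$$
For $b=\beta$ the left side of (7) is $R_{m+1}$. In particular (3) holds, even without its middle term.

**Proof:** As $\rho\to0$ we have $v\sim2f\rho$ and
$$w=\frac{4f_1f_2+(f_1f_2''+f_1''f_2)\rho^2+o(\rho^2)}{2f+f''\rho^2+o(\rho^2)}=w_0+2f^2D\rho^2+o(\rho^2).$$
Thus $A(v)=e^{-v}\big(w_0+\tfrac12Dv^2+o(v^2)\big)$, so that $L_0=w_0$, $L_1=-w_0$ and $L_2=w_0+D$. Since
$$(m+1)\Big(\frac{w_0}{m}-\frac{w_0}{m^2}+\frac{w_0+D}{m^3}\Big)=w_0+\frac D{m^2}+\frac{w_0+D}{m^3},$$
formula (4) reads $r=p_1p_2(E_m+\varepsilon_m)$. Integrate it over $(b,k)$, and bound $J=\int_k^\infty r\,dx$ by (2). $\blacksquare$

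**Corollary 3.1.3** Assume (A), and let $R_\infty=p_1p_2\int_Sw_0\,dx$. Then, for $m\ge1$ and $k\ge\beta$,
$$R_{m+1}\le R_\infty+p_1p_2\int_\beta^k\big[E_m-w_0+\varepsilon_m\big]dx+1-F(k).$$

**Proof:** Take $b=\beta$ in (7) and use $w_0\ge0$. $\blacksquare$

The proof of the theorem is now complete. The following estimates add uniformity in $x$, which is not asserted in [9], and explain the role of the middle term of (3).

**Error Estimates 3.1.4** Assume (A).

(i) The function $C$ can be chosen bounded on every compact subset of $G$.

(ii) Suppose also that $f_1,f_2$ extend from $S$ to $C^N$ functions on $[\beta,\infty)$, with $f>0$ there. Then for each $K\in(\beta,\infty)$ there is a constant $C_K$ such that
$$|\varepsilon_m(x)|\le\frac{C_K}{m^N}+\frac{f(x)}{p_1p_2}\,e^{-(m+1)F(2x-\beta)}\qquad(\beta<x\le K,\ m\ge1).$$
Consequently, for $\beta\le k\le K$, (3) holds with $C_Km^{-N}$ in place of $O(m^{-N})$.

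**Proof:** We use two observations. First, $d/dv=(e^{-v}/h)\,\partial/\partial\rho$. So, as long as $[x-\rho,x+\rho]\subset G$, each $A^{(s)}(v)$ with $s\le N$ is a fixed polynomial in $e^{-v}$, $1/h$, $f_i(x)$ and $f_i^{(j)}(x\pm\rho)$, $j\le s$. Second, if $|L_s|\le M$ for $s<N$, and $0<\delta\le1$, then
$$|A(v)-T(v)|\le\Big(\frac{f(x)}{p_1p_2}+3M\Big)\Big(\frac v\delta\Big)^N\qquad(v\ge\delta), \tag{8}$$
because $v^s\le(v/\delta)^N$ for $0\le s<N$ and $\sum1/s!<3$.

(i) Given a compact subset of $G$, choose $t>0$ such that its closed $t$-neighborhood lies in $G$. Let $\delta>0$ be the minimum of $\min\{1,P(x,t)\}$ over the subset. The first observation gives one bound $M$ for all $|A^{(s)}|$, $s\le N$, on $[0,\delta]$. Taylor's formula and (8) then give one constant $B$ in (6).

(ii) We may take $G=S$. Let $\beta<x\le K$ and
$$v_x=P(x,x-\beta)=-\log\big(1-F(2x-\beta)\big)\ge F(2x-\beta).$$
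For $v<v_x$ the points $x\pm\rho(v)$ lie in $(\beta,2K-\beta)$. Hence $|A^{(s)}|\le M$ on $[0,v_x)$ for $s\le N$, with $M$ independent of $x$, and $|A-T|\le Mv^N/N!$ there.

As $v\to0$, both $T(v)$ and $A(v)$ tend to $w_0$ uniformly in $x$. For $T$ this follows from $|L_s|\le M$. For $A$, note that $P(x,\rho)\ge\min\{\rho,1\}\min_{[\beta,K+1]}f$, so $\rho(v)\to0$ uniformly. Moreover, $w(\rho)$ is a weighted mean of the values of
$$\frac{f_1(x)f_2(y)+f_2(x)f_1(y)}{f(y)}$$
at those points $y=x\pm\rho$ that lie in $S$. This function is uniformly continuous on $[\beta,K]\times[\beta,K+1]$ and equals $w_0$ at $y=x$.

Since $f$ is bounded below on $[\beta,K]$, there is therefore a $\delta\in(0,1]$, independent of $x$, such that $p_1p_2|A-T|\le f(x)e^{-v}$ for $v\le\delta$. Together with (8), this gives a constant $B_K$ with
$$|A(v)-T(v)|\le B_Kv^N+\frac{f(x)}{p_1p_2}\,e^{-v}\,\mathbf 1_{\{v\ge v_x\}}\qquad(v\ge0).$$
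Multiply by $(m+1)e^{-mv}$ and integrate. The last assertion then follows from (7). $\blacksquare$

### 3.2 Support $S=(0,\infty)$

**Theorem 3.2.1** Assume (A) with $\beta=0$. Then Theorem 3.1.2, Corollary 3.1.3 and Error Estimates 3.1.4 remain valid. In particular (3) holds with $\beta=0$, which is Theorem 3.2.1 of [9] with correction (a).

**Proof:** The sign of $\beta$ was not used above. $\blacksquare$

## 4 Results and discussion

Inequality (6) carries the whole argument. In [9], the distances $\rho>x-\beta$ are estimated separately, and the remaining range is cut again to isolate a neighborhood of $0$. Here the end of the support causes at worst a jump in the bounded function $A$, which (6) tolerates. No integral is truncated, so no incomplete gamma function appears. No series is reverted, since $L_s$ is simply a derivative of $A$.

**Example 4.1 (Pareto distribution)** Let $f_i(x)=\alpha_i\beta_i^{\alpha_i}x^{-\alpha_i-1}$ for $x>\beta_i$.

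*(i) Same scales.* The estimate 3.1.4(ii) applies for every $N$, and
$$D=\frac{(\alpha_2-\alpha_1)(\alpha_1+\alpha_2+3)\,f_1f_2\,(p_1f_1-p_2f_2)}{4x^2f^4}.$$

*(ii) Same shapes and scales.* Here $r=2p_1p_2f$, $A=2fe^{-v}$ and $L_s=2(-1)^sf$. For $N\ge4$, the term $L_3$ cancels $w_0/m^3$ in $E_m$. With the extra factor $p_1p_2/f$, the quantity $2(f-p_1p_2)/m^3$ would be left over, and the remainder would not be $O(m^{-N})$. Note also that $a_3=-1/6$ here, whereas the explicit formula listed in [9] gives $-3/2$. We use the definition of $a_3$, not that formula.

*(iii) Different scales.* Let $\beta_2<\beta_1$. Then (A) holds with $\beta=\beta_2$ and $G=S\setminus\{\beta_1\}$. On $(\beta_2,\beta_1)$ we have $E_m=0$, so the coefficients in (3) are those of [9]. The remainder, however, must be integrated over this interval too.

To see this, take $\alpha_1=\alpha_2=3$ and $p_1\beta_1^3=p_2\beta_2^3$. For $x>\beta_1$ the two classes are equally likely, so $r=p_1p_2w_0=f/2$ and $D=0$. Hence
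$$R_{m+1}-R_\infty=\tfrac12\Pr(X\le\beta_1<X').$$
The event on the right occurs if $X\in(\beta_1-1/m,\beta_1)$, exactly one training point lies in $(\beta_1-3/m,\beta_1+1/m)$, and that point exceeds $\beta_1$. Near $\beta_1$ the density $f$ is bounded above and away from zero, so this has probability at least $c/m$ for some $c>0$ and all large $m$.

Now take $N=3$ and $k=m$. On $(\beta_1,\infty)$ the remainder is $\varepsilon_m=-w_0/m^3$, which is uniformly $O(m^{-3})$. If the integrals in (3) started at $\beta_1$, the right side would be $R_\infty+O(m^{-2})$, which is less than $R_{m+1}$ for large $m$.

**Example 4.2 (Exponential distribution)** For $f_i(x)=\lambda_ie^{-\lambda_ix}$ on $(0,\infty)$, the estimate 3.1.4(ii) applies for every $N$, and
$$D=\frac{(\lambda_2^2-\lambda_1^2)\,f_1f_2\,(p_1f_1-p_2f_2)}{4f^4}.$$

An exponential mixture density also shows that the $O$-term in (3) must be allowed to depend on $x$. Take $p_1=1/8$ and the analytic densities
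$$f_1=2(1-\sin x)e^{-x},\qquad f_2=\tfrac27(3+\sin x)e^{-x},$$
so that $f=e^{-x}$. Direct calculation gives
$$32\,p_1p_2D=e^x(1+\sin x)(\sin x+2\cos x)=\frac{d}{dx}\Big[e^x\Big(\sin^2x+\frac{3\sin x+\cos x}{2}\Big)\Big].$$
For $k=(2m+1)\pi$ it follows that $p_1p_2\int_0^kD\,dx=-(e^k+1)/64$. Let $N=3$, and suppose that the $O$-term were at most $Cm^{-3}$ with $C$ independent of $x$. All terms in (3) not involving $D$ would then be bounded above, so the right side would tend to $-\infty$. This is impossible. A translation gives the same example for any $\beta>0$.

## 5 Conclusions

Under assumption (A), and with the two corrections of Section 2, the main bound of [9] follows from the identity (5) and the inequality (6). The argument needs $N$ derivatives rather than power series, and it gives an equality with a two-sided, locally uniform remainder. If the densities are $C^N$ and the mixture is positive on $[\beta,\infty)$, the middle term of (3) makes the $O$-term uniform on bounded intervals. We do not claim a rate for $R_{m+1}-R_\infty$ on the whole half-line, which would require further assumptions on the tails.
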